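# A Sharp Computational Threshold for Value Decomposition in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition methods represent the Q-function of a team of $N$ agents as a sum of local functions. The basic hope behind them is that learning is efficient whenever the optimal Q-function has this form, even if the rewards and dynamics do not. Multi-agent fitted Q-iteration is known to converge under this assumption when the discount factor satisfies $\gamma\ll 1/N^2$. In this paper, we find the exact range of discount factors in which efficient learning is possible, for agents with $S$ local states and $A$ local actions and access to a generative model. We introduce a *critical discount factor* $\gamma^*(S,A)$, an extremal ratio of Gaussian widths that does not depend on $N$. For $\gamma<\gamma^*$, a new algorithm learns a near-optimal decentralized policy in time polynomial in $N$. For $\gamma>\gamma^*$, no algorithm does so unless $\mathrm{NP}=\mathrm{RP}$. We determine $\gamma^*$ up to absolute constants for all $S$ and $A$. With two local states and two local actions, every $\gamma<1$ is tractable, while a third local state makes every $\gamma>2\sqrt2-2$ intractable. For $\gamma\le 1/(17A)$, the running time is also polynomial in $S$ and $A$, and this range is optimal up to the constant.

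## 1 Introduction

Guarantees for Q-learning with function approximation usually assume that the function class is closed under the Bellman operator. A weaker assumption, *realizability*, asks only that the class contain the optimal Q-function $Q^*$. When $Q^*$ and the optimal value function $V^*$ are both linear in known features, polynomially many samples suffice (Du et al., 2021). For general features and long horizons, however, polynomial time does not suffice unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al., 2022).

The distinction matters in cooperative multi-agent reinforcement learning (MARL), where the joint state and action spaces are exponentially large. Value decomposition methods (Sunehag et al., 2017; Rashid et al., 2018) assemble the joint critic from local ones, in the simplest case by adding them. Dou, Kuba and Yang (2022) showed that Bellman backups are always additive precisely in *decomposable games*, whose rewards and transition kernels are themselves additive. Since this is restrictive, they also studied games in which only $Q^*$ is additive. For those games they proved that multi-agent fitted Q-iteration (MA-FQI) converges when $\gamma\ll1/N^2$. This leaves open whether a large team has to be so short-sighted.

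This paper answers the question for finite local spaces and a generative model. The boundary between tractable and intractable discount factors is a number $\gamma^*(S,A)$ defined by a single agent. Below it, we learn by fitting a convex relaxation of a *distribution* over critics, and by querying the game where a Gaussian sample from that relaxation is extremal. Above it, we turn any single-agent example that defeats this procedure into a proof of NP-hardness. The threshold satisfies

$$\gamma^*(S,A)\asymp\max\Big\{\frac1A,\ \sqrt{\frac{\log A}{A\log S}}\Big\},\qquad \gamma^*(2,2)=1,\qquad \gamma^*(3,2)\le2\sqrt2-2\approx0.83 .$$

To our knowledge, this is the first polynomial-time algorithm under additive realizability alone at a discount factor independent of $N$, and the first exact computational threshold for the problem.

## 2 Preliminaries & Background

Subsection 2.1 fixes the model. Subsection 2.2 states the learning problem and discusses earlier work. Subsection 2.3 explains why MA-FQI has to be replaced.

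### 2.1 Multi-Agent Markov Games

There are $N$ agents, each with local state space $[S]$ and local action space $[A]$, where $S,A\ge2$. We write $z=(\mathbf s,\mathbf a)$ for a joint state-action pair and $z_i=(s_i,a_i)$ for its $i$-th component. The reward $R(z)\in[-1,1]$ and the kernel $\mathbb P(\cdot\mid z)$ may depend on $z$ arbitrarily. The discount factor $\gamma\in(0,1)$ is rational. The optimal value functions are the unique solution of

$$Q^*(z)=R(z)+\gamma\,\mathbb E_{\mathbf s'\sim\mathbb P(\cdot|z)}V^*(\mathbf s'),\qquad V^*(\mathbf s)=\max_{\mathbf a}Q^*(\mathbf s,\mathbf a).\tag{1}$$

The learner has a *generative model*: given any $z$, it returns $R(z)$ and an independent sample from $\mathbb P(\cdot\mid z)$. A policy $\pi$ is *$\varepsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\varepsilon$.

### 2.2 Value Decomposition Algorithms

**Assumption 2.1 (Additive Realizability).** There are unknown tables $Q_i\in\mathbb R^{S\times A}$ such that $Q^*(z)=\sum_{i=1}^NQ_i(z_i)$ for all $z$.

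This is our only assumption on the game. It is the representation used by VDN (Sunehag et al., 2017), and it implies that the agents act optimally by maximizing their own tables. We ask: **1)** for which $\gamma$ can such tables be learned in polynomial time, and **2)** by which algorithm?

Earlier work does not settle these questions. Wang et al. (2021) proved that fitted Q-iteration with additive critics can diverge, and gave local guarantees for on-policy data. Chen and Peng (2025) characterized when the value of a fixed policy decomposes. The efficient algorithms of Golowich and Moitra (2024) and Fan (2026) require Bellman completeness, and their running times depend on the number of actions, which here is $A^N$. The lower bounds of Kane et al. (2022, 2023) use growing horizons and features built from a SAT instance. In our setting, the effective horizon is constant and the features are the indicators of local state-action pairs.

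### 2.3 Multi-Agent Fitted Q-Iteration

MA-FQI repeatedly projects the Bellman backup of its critic onto the additive functions, using a fixed sampling distribution. Its dependence on $N$ is real. Let $N$ be odd, let local states be $\pm1$, let all rewards vanish, and move every agent to the majority of the current states. Then $Q^*=0$. Under uniform sampling, one exact iteration multiplies the critic $\sum_is_i$ by $\gamma\,\mathbb E|\sum_i s_i|\ge\gamma\sqrt{N/2}$. The iteration therefore diverges from this critic once $\gamma>\sqrt{2/N}$. Our algorithm will choose its samples adaptively.

## 3 The Critical Discount Factor

For a positive semidefinite matrix $C$, let $w(C)=\mathbb E\max_jG_j$, where $G\sim\mathcal N(0,C)$. For a random vector $X$, write $w(X)=w(\operatorname{Cov}X)$. Appendix E collects the standard properties of this *Gaussian width*.

**Definition 3.1 (Critical Discount Factor).** For a random table $q\in\mathbb R^{S\times A}$, let $v(s)=\max_aq(s,a)$. Then

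$$\gamma^*(S,A)=\inf\frac{w(q)}{w(v)},$$

where the infimum is over finitely supported distributions of $q$ with $w(v)>0$.

To see where this ratio comes from, let $(g^Q,g^V)$ be the difference between two candidates for $(Q^*,V^*)$. If both satisfy the first equation in (1) at $z$, then $g^Q(z)\le\gamma\max g^V$. So whenever $\max g^Q>\gamma\max g^V$, a query at the maximizer of $g^Q$ tells the candidates apart. Additivity makes that maximizer easy to find.

Finding the candidates is the difficult part, because the second equation in (1) is a nonconvex constraint. A convex relaxation supplies only a Gaussian substitute for their difference, with a valid covariance at each agent. When $\gamma<\gamma^*$, this substitute still produces informative queries.

**Proposition 3.1.** The function $\gamma^*$ is nonincreasing in $S$ and in $A$, and:

1. $\frac1{16A}\le\gamma^*(S,A)\le1$, and $\lim_{S\to\infty}\gamma^*(S,A)\le\frac1A$;
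2. $\gamma^*(S,A)$ is within absolute constant factors of $\max\big\{1/A,\sqrt{\log A/(A\log S)}\big\}$;
3. $\gamma^*(2,2)=1$ and $\gamma^*(3,2)\le2\sqrt2-2$.

The proof is in Appendix A.

## 4 Convergence Analysis below the Threshold

We first normalize the unknown tables. Put $H=2/(1-\gamma)$ and

$$\Theta=\{q\in[-H,H]^{S\times A}:q(1,1)=0\}.$$

Let $q_i^*=Q_i-Q_i(1,1)$ and $v_i^*(s)=\max_aq_i^*(s,a)$. Each entry of $q_i^*$ is a difference of two values of $Q^*$, so $q_i^*\in\Theta$. The functions $\sum_iq_i^*$ and $\sum_iv_i^*$ differ from $Q^*$ and $V^*$ by the same constant. We treat $\theta=(q_i,v_i)_{i\in[N]}$ as a vector of $d=N(SA+S)$ variables, whose true value is $\theta^*$.

**Definition 4.1 (Pseudo-expectation).** A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most two, such that $\tilde{\mathbb E}1=1$ and the covariance $C=\tilde{\mathbb E}[\theta\theta^\top]-\tilde{\mathbb E}[\theta]\tilde{\mathbb E}[\theta]^\top$ is positive semidefinite. The blocks of $C$ for the $q$-variables and the $v$-variables are denoted by $C^Q$ and $C^V$.

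Pseudo-expectations form a convex set. We impose the relation between $v$ and $q$ one agent at a time, in a way that may depend on a current estimate $c$ of that agent's table.

**Definition 4.2 (Local Relaxation).** A local relaxation of level $\gamma_0$ assigns to each $c\in\Theta$ a compact convex set $\mathcal K(c)$ of pseudo-expectations in one agent's variables $(q,v)$, such that:

- **(R1)** $\mathcal K(c)$ contains the point mass at $(q,\max_aq(\cdot,a))$ for every $q\in\Theta$.
- **(R2)** Every member has $\tilde{\mathbb E}[q(1,1)^2]=0$ and gives each variable a second moment of at most $H^2$.
- **(R3)** Every member satisfies $\gamma_0\,w(C^V)\le w(C^Q)+\|\tilde{\mathbb E}q-c\|_2$.

**Lemma 4.1.** The convex hull of the point masses in (R1) is a local relaxation of every level $\gamma_0\le\gamma^*(S,A)$. Linear functions can be optimized over it in time $2^{O(SA)}$ times a polynomial in the input length.

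**Lemma 4.2.** There is a local relaxation of level $1/(16A)$ described by a semidefinite program of size polynomial in $S$ and $A$.

Both lemmas are proved in Appendix B. Either relaxation can be used in the following algorithm. Its objective consists of a squared Bellman error, a bonus for disagreement among critics, and a proximal term.

---

**Algorithm 1: Moment-Fitted Q-Iteration**

**Input:** a local relaxation of level $\gamma_0>\gamma$, and a number of iterations $T\ge2$.

Set $\lambda=1-\gamma/\gamma_0$, $\kappa=4d/\lambda^2$, $L=1+4N\kappa$, $n=T^2$ and $c_1=0\in\Theta^N$. For $t=1,\dots,T$:

1. Let $\ell_t(\theta)=\sum_{j<t}(\langle\phi_j,\theta\rangle-r_j)^2$. Among the pseudo-expectations whose restriction to each agent $i$ lies in $\mathcal K(c_{t,i})$, find a minimizer $\tilde{\mathbb E}_t$ of
$$\tilde{\mathbb E}\big[\ell_t(\theta)-\|q-c_t\|_2^2\big]+L\,\|\tilde{\mathbb E}q-c_t\|_2^2.\tag{2}$$
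Let $C_t$ be its covariance, and set $c_{t+1}=\tilde{\mathbb E}_tq$.
2. Draw $g=(g_i^Q,g_i^V)_{i\in[N]}\sim\mathcal N(0,C_t)$. Choose $z_i^+\in\arg\max g_i^Q$ and $z_i^-\in\arg\min g_i^Q$ for every $i$.
3. Query each of $z^+$ and $z^-$ exactly $n$ times. Let $p_i^\pm$ be the empirical distributions of agent $i$'s next state. Set $r_t=R(z^+)-R(z^-)$, and define $\phi_t$ by
$$\langle\phi_t,\theta\rangle=\sum_i\big[q_i(z_i^+)-q_i(z_i^-)-\gamma\langle p_i^+-p_i^-,v_i\rangle\big].$$

**Output:** the tables $\hat q=\frac1T\sum_{t=1}^Tc_t$ and their decentralized greedy policy $\hat\pi$.

---

The objective (2) is convex, because its first term is linear in $\tilde{\mathbb E}$. Condition (R2) ensures that $c_{t+1}\in\Theta^N$.

### 4.1 Theoretical Properties of Algorithm 1

Write $e_t=\|c_t-q^*\|_2^2$, $\delta_t=c_{t+1}-c_t$ and $\sigma_t^2=\operatorname{tr}C_t^Q$. The first lemma bounds the estimation error by the variance of the fitted pseudo-expectation, up to sampling noise and a telescoping term.

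**Lemma 4.3 (Error Propagation).** At every iteration,

$$e_t+\tilde{\mathbb E}_t\ell_t+(L-1)\|\delta_t\|_2^2\le\sigma_t^2+\ell_t(\theta^*)+L(e_t-e_{t+1}).$$

The second lemma shows that variance not accounted for by the left-hand side forces an informative query. Let $\Lambda_t=4N I+\sum_{j<t}\phi_j\phi_j^\top$. Let $\rho_t$ be the expectation of $\phi_t^\top\Lambda_t^{-1}\phi_t$ conditional on the first $t-1$ iterations.

**Lemma 4.4 (One-step Variance Bound).** With $D=4NdH^2$,

$$\sigma_t^2\le\tilde{\mathbb E}_t\ell_t+(L-1)\|\delta_t\|_2^2+\kappa D\rho_t .$$

The expected sum of the $\rho_t$ grows only logarithmically in $T$, which gives the main result of this section.

**Theorem 4.1 (Main Theorem 1: Below the Threshold).** Let Assumption 2.1 hold and let $\gamma<\gamma_0\le\gamma^*(S,A)$. Algorithm 1 makes $2T^3$ queries, and

$$\mathbb E\|V^*-V^{\hat\pi}\|_\infty^2\le\frac{50\,N^2d^3H^4\log(1+T)}{\lambda^2T}.$$

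Consequently, an $\varepsilon$-optimal decentralized policy can be found with probability at least $2/3$ in time

$$2^{O(SA)}\cdot\operatorname{poly}\big(N,\,1/\varepsilon,\,1/(\gamma_0-\gamma)\big).$$

For $\gamma_0=1/(16A)$, the factor $2^{O(SA)}$ can be replaced by $\operatorname{poly}(S,A)$.

The proofs are in Appendix C. We have not tried to optimize the exponents.

## 5 Hardness Analysis above the Threshold

We now show that no efficient algorithm works beyond $\gamma^*$. The plan of turning a bad example for a relaxation into a matching hardness result follows Raghavendra (2008). We encode a constraint satisfaction problem as a linear subspace and apply a central limit theorem to its spread-out vectors, as in Guruswami et al. (2016) and Briët, Regev and Saket (2017). The simulation of an environment without knowing the satisfying assignment follows Kane et al. (2022). Here the Bellman equations must hold exactly, and this requires the scale-free estimate of Lemma 5.1.

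**The local tables.** Fix $\gamma\in(\gamma^*(S,A),1)$. By continuity and rescaling, there is a finite list of rational tables $(q_\omega)_{\omega\in\Omega}$ in $[0,1]^{S\times A}$, each with a unique maximizer in every row, such that

$$w(q_\omega)<\gamma\,w(v_\omega)\qquad\text{for uniformly random }\omega.\tag{3}$$

In some row $s^\circ$, the maximizer depends on $\omega$. Otherwise $v_\omega$ would be a fixed subvector of $q_\omega$, contradicting (3).

**The formula.** By the PCP theorem (Appendix E), it is NP-hard to distinguish satisfiable 3-CNF formulas from *far* ones. A formula is far if every assignment violates at least a fixed fraction $\beta>0$ of its clauses. Let $U$ be the set of clauses, and label the seven satisfying assignments of each clause by $[7]$.

Call an array $(m_u(b))_{u\in U,b\in[7]}$ *consistent* if two conditions hold:

- The total $\sum_bm_u(b)$ is the same for all clauses $u$.
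- For each variable and each truth value, the sum of $m_u(b)$ over the labels giving that variable that value is the same for all clauses containing the variable.

For an integer $k$, let $W$ be the space of arrays $(m_u(b))_{u\in U^k,b\in[7]^k}$ all of whose slices are consistent. A *slice* is obtained by choosing $j\in[k]$ and fixing $(u_l,b_l)$ for every $l\ne j$. For $\alpha\in\{0,1\}$, let $W_\alpha$ consist of those $m\in W$ with $\sum_bm_u(b)=\alpha$ for all $u$.

A satisfying assignment determines a label $b^*(u)$ for every tuple $u$. The array $m_u^*(b)=\mathbf 1[b=b^*(u)]$ then lies in $W_1$. For far formulas, in contrast, every element of $W$ is spread out.

**Lemma 5.1.** If the formula is far, then every $m\in W$ satisfies

$$\mathbb E_u\|m_u\|_\infty\le\frac{14}{\beta\sqrt k}\,\mathbb E_u\|m_u\|_2 .$$

**The agents.** There is one agent for each pair $(u,h)$ with $u\in U^k$ and $h:[7]^k\to\Omega$. Thus $N=|U|^k|\Omega|^{7^k}$, which is polynomial in $|U|$ for constant $k$. Define the additive functions

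$$Q_m(z)=\frac1N\sum_{u,h}\sum_bm_u(b)\,q_{h(b)}(z_{u,h}),\qquad V_m(\mathbf s)=\frac1N\sum_{u,h}\sum_bm_u(b)\,v_{h(b)}(s_{u,h}).$$

Both are linear in $m$. At a satisfying assignment, $V_{m^*}=\max_{\mathbf a}Q_{m^*}$.

**Lemma 5.2.** There is a constant $k$, independent of the formula, such that for every far formula and every $m\in W_0$,

$$\max_zQ_m(z)\le\gamma\max_{\mathbf s}V_m(\mathbf s).$$

Fix this $k$. Call $z$ *answerable* if some product distribution $p$ on joint states satisfies

$$Q_m(z)=\gamma\,\mathbb E_{\mathbf s'\sim p}V_m(\mathbf s')\qquad\text{for all }m\in W_0.\tag{4}$$

**Lemma 5.3.** Answerability can be decided in polynomial time. If the formula is far, every $z$ is answerable. If the formula is satisfiable, there is a game with $Q^*=Q_{m^*}$ in which $R(z)$ and $\mathbb P(\cdot\mid z)$ can be computed in polynomial time, from the formula alone, at every answerable $z$.

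**Lemma 5.4.** There are a constant $\varepsilon>0$ and a polynomial-time decoder with the following property. Let $\mathbf s^\circ=(s^\circ,\dots,s^\circ)$. Given a satisfiable formula and a joint action with $Q_{m^*}(\mathbf s^\circ,\mathbf a)\ge V_{m^*}(\mathbf s^\circ)-\varepsilon$, the decoder returns an assignment violating less than a fraction $\beta$ of the clauses.

A successful learner must therefore either ask an unanswerable query or reveal a good assignment. Either event proves that the formula is not far.

**Theorem 5.1 (Main Theorem 2: Above the Threshold).** Fix $S,A\ge2$ and $\gamma\in(\gamma^*(S,A),1)$. There is a constant $\varepsilon>0$ for which the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time $\operatorname{poly}(N)$ finds an $\varepsilon$-optimal policy with probability at least $2/3$ in every game satisfying Assumption 2.1. This remains true if it only has to output one joint action with $Q^*(\mathbf s,\mathbf a)\ge V^*(\mathbf s)-\varepsilon$ at a given state $\mathbf s$.

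The proofs are in Appendix D. Together, the two main theorems give a dichotomy.

**Corollary 5.1.** Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $S$, $A$ and $\gamma\neq\gamma^*(S,A)$. Games with an additive optimal Q-function can be learned from a generative model in time $\operatorname{poly}(N,1/\varepsilon)$ if and only if $\gamma<\gamma^*(S,A)$.

## 6 Conclusion

An additive optimal Q-function makes learning efficient up to a critical discount factor, and no further unless $\mathrm{NP}=\mathrm{RP}$. The critical value is set by the sizes of one agent's state and action spaces, and the number of agents plays no role in it.

Several questions remain. We do not have a closed form for $\gamma^*$, and we place $\lim_{S\to\infty}\gamma^*(S,A)$ only between $1/(16A)$ and $1/A$. The case $\gamma=\gamma^*$ is open. Our algorithm also uses finite local spaces and adaptive queries, whereas Dou et al. (2022) allow continuous states and a fixed sampling distribution. The hardness result applies to any form of access that the generative model can efficiently simulate, but the threshold for such weaker access may be lower.

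## Appendix A. Proof of Proposition 3.1

Duplicating a row or a column changes neither width, which gives monotonicity. Tables with identical columns give $\gamma^*\le1$. Below, $\lesssim$ hides absolute constants.

**Step 1 (Lower bounds).** Take a finitely supported random table. Subtracting $q(1,1)$ from all entries and rescaling puts it in $\Theta$ without changing the ratio of widths. By (R1) and convexity, its moments lie in the set $\mathcal K(\mathbb Eq)$ of Lemma 4.2. Then (R3) gives $\gamma^*\ge1/(16A)$.

For the second bound, let $q'$ be an independent copy of $q$, and put $x=(q-q')/\sqrt2$. This vector is centered and has the covariance of $q$. Fix $s\ne1$, and let $J$ index the $2A$ entries in rows $s$ and $1$. Since $v(s)-v'(s)$ lies between the extreme entries of row $s$ of $q-q'$,

$$\operatorname{sd}(v(s)-v(1))\le\big\|\max_Jx-\min_Jx\big\|_{L^2}.$$

If $w(q)=0$, the right side vanishes. Otherwise, Sudakov's minoration gives a radius $\eta\lesssim w(q)/\sqrt{\log A}$ for which $(x_j)_{j\in J}$ has an $\eta$-net in $L^2$ with at most $\sqrt{2A}$ points. Compare each entry with its nearest net point, and each net point with one fixed net point. All distances are at most $\sqrt{2\pi}\,w(q)$. Bounding each maximum by a root sum of squares gives

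$$\big\|\max_Jx-\min_Jx\big\|_{L^2}\le2\sqrt{2A}\,\eta+2(2A)^{1/4}\sqrt{2\pi}\,w(q)\lesssim\sqrt{A/\log A}\;w(q).$$

Hence $w(v)\lesssim\sqrt{A\log S/\log A}\;w(q)$.

**Step 2 (Upper bounds).** Let $M_n$ be the expected maximum of $n$ independent standard Gaussians. Draw $\omega$ uniformly from $[b]\times[m]\times[p]$, where $m\ge2$. Take states $s\in[m]^b$ and actions $(j,l)\in[b]\times[p]$, and set

$$q(s,(j,l))=\mathbf 1[\omega=(j,s_j,l)].$$

Each row has at most one nonzero entry, so $v(s)$ is the row sum. The indicators of the values of $\omega$ have the covariance of $(G-\bar G\mathbf 1)/\sqrt{bmp}$, where $G$ is standard Gaussian and $\bar G$ is its average. The common term $\bar G$ affects neither width. Therefore

$$\gamma^*(m^b,bp)\le\frac{M_{bmp}}{b\sqrt p\,M_m}\lesssim\sqrt{\frac{\log(bmp)}{b^2p\log m}}.\tag{5}$$

If $S\ge2^A$, take $b=A$, $p=1$ and $m=\lfloor S^{1/A}\rfloor$. Then $\log m\ge(\log S)/(2A)$, and (5) gives $(\gamma^*)^2\lesssim A^{-2}+\log A/(A\log S)$. Since $M_{Am}/M_m\to1$ as $m\to\infty$, this choice also completes part 1.

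If $S<2^A$, take $m=2$, $b=\lfloor\log_2S\rfloor$ and $p=\lfloor A/b\rfloor$. Then $A/2\le bp\le A$, and $(\gamma^*)^2\lesssim\log A/(A\log S)$. This completes part 2.

**Step 3 (Small tables).** Write row $s$ of a $2\times2$ table as $\mu_s\pm\alpha_s$. Then $v(1)-v(2)=\mu_1-\mu_2+|\alpha_1|-|\alpha_2|$, so

$$\sqrt{2\pi}\,w(v)=\operatorname{sd}(v(1)-v(2))\le\operatorname{sd}(\mu_1-\mu_2)+\operatorname{sd}(\alpha_1)+\operatorname{sd}(\alpha_2).$$

The range of any such table is at least $|\mu_1-\mu_2|+|\alpha_1|+|\alpha_2|$. Apply this to the centered Gaussian table with the covariance of $q$, and take expectations. It follows that the right side above is at most $\sqrt{2\pi}\,w(q)$. Thus $\gamma^*(2,2)=1$.

For $S=3$, take the rows $(0,0)$, $(x,x)$ and $(0,x)$, where $x=\pm1$ with probability $p$ each and $x=0$ otherwise. Then $\sqrt{2\pi}\,w(q)=\sqrt{2p}$ and $v=(0,x,x_+)$. The range of three numbers is half the sum of their pairwise distances, so

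$$\sqrt{2\pi}\,w(v)=\tfrac12\big(\sqrt{2p}+2\sqrt{p(1-p)}\big).$$

The ratio tends to $2\sqrt2-2$ as $p\to0$. ∎

## Appendix B. Proofs of Results on Local Relaxations

### B.1 Proof of Lemma 4.1

The convex hull is compact, and its members are the moments of finitely supported distributions on $\Theta$. So (R1) and (R2) hold, and (R3) follows from Definition 3.1.

Linear optimization over the hull amounts to maximizing a quadratic function of $(q,\max_aq)$ over $\Theta$. Enumerate the $A^S$ choices of a maximizing action in each row. Each choice leaves a quadratic function of $q$ on a polytope with $O(SA)$ facets, and hence with $2^{O(SA)}$ faces.

Take a maximizer on a face of smallest possible dimension. It is the unique stationary point in the affine hull of that face. Otherwise the function would be constant along a line through it, and that line would reach a smaller face. It therefore suffices to solve one linear system per face and keep the best feasible solution. ∎

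### B.2 Proof of Lemma 4.2

If we ignored the means, the proof would be a vector-contraction argument in the style of Maurer (2016). Centering introduces an offset for each state-action pair. We handle these offsets by viewing them as times in a process with independent increments.

**Step 1 (The program).** Fix $c\in\Theta$, and choose $a_s\in\arg\max_ac(s,a)$ for each $s$. Define numbers $\tau_{sa}$ and affine forms $x,f,y$ by

$$\tau_{sa}=c(s,a_s)-c(s,a)\ge0,\qquad x=q-c,$$

$$f_{sa}=x(s,a)-x(s,a_s),\qquad y_s=v(s)-q(s,a_s).$$

We abbreviate $(s,a)$ by $j$. Let $0=\zeta_1<\dots<\zeta_p$ be the distinct values of the $\tau_j$, and set $\zeta_{p+1}=\infty$. Introduce auxiliary positive semidefinite matrices $\Gamma_1,\dots,\Gamma_p$ of order $SA$. For independent $Z^l\sim\mathcal N(0,\Gamma_l)$, put

$$Z_j=\sum_lZ_j^l,\qquad B_j=\sum_{l:\,\zeta_l\ge\tau_j}Z_j^l.$$

Let $\mathcal K(c)$ consist of the pseudo-expectations that satisfy (R2) and admit matrices $\Gamma_l$ such that, for all indices,

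$$\mathbb EZ_{sa_s}^2=0,\qquad\mathbb E(Z_j-Z_{j'})^2\le5\,\tilde{\mathbb E}(f_j-f_{j'})^2,\tag{6}$$

$$\tilde{\mathbb E}(y_s-y_{s'})^2\le2\sum_a\big[\tilde{\mathbb E}(f_{sa}-f_{s'a})^2+\mathbb E(B_{sa}-B_{s'a})^2\big].\tag{7}$$

These constraints are linear in $\tilde{\mathbb E}$ and the $\Gamma_l$. By (R2) and (6), all variables are bounded, so $\mathcal K(c)$ is compact and convex.

**Step 2 (Condition R1).** At a point mass with $v=\max_aq$, we have $y_s=\max_a(f_{sa}-\tau_{sa})_+$. For $\zeta>0$, define $\Phi(f,\zeta)=(2f-\zeta)_+/\sqrt f$ if $f>0$, and $\Phi(f,\zeta)=0$ otherwise. Take the Gram matrices

$$\Gamma_l(j,j')=\int_{\zeta_l}^{\zeta_{l+1}}\Phi(f_j,\zeta)\Phi(f_{j'},\zeta)\,d\zeta .$$

For $f>0$,

$$\int_0^\infty(\partial_f\Phi)^2d\zeta=\int_0^{2f}\frac1f\Big(1+\frac\zeta{2f}\Big)^2d\zeta=\frac{14}3 .$$

Hence $f\mapsto\Phi(f,\cdot)$ is $\sqrt5$-Lipschitz into $L^2$. Since $f_{sa_s}=0$, this proves (6).

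For (7), suppose $\tau_j\le\tau_{j'}$, and let $h$ be the length of $I=[\tau_j,\tau_{j'}]\cap[0,(f_j)_+]$. Then

$$|(f_j-\tau_j)_+-(f_{j'}-\tau_{j'})_+|\le|f_j-f_{j'}|+h.$$

On $I$ we have $\Phi(f_j,\zeta)^2\ge(f_j)_+\ge h$. Therefore

$$h^2\le\int_{\tau_j}^{\tau_{j'}}\Phi(f_j,\zeta)^2d\zeta\le\mathbb E(B_j-B_{j'})^2 .$$

Finally, the squared difference of two maxima is at most the sum of the squared differences of their terms. This gives (7).

**Step 3 (Condition R3).** Take any member of $\mathcal K(c)$. Let $(X,F,Y)$ be a centered Gaussian vector whose covariance is the matrix of *uncentered* second pseudo-moments of $(x,f,y)$. Put $w_0=\mathbb E\max X$. Since $F_{sa}=X_{sa}-X_{sa_s}$, we have $\mathbb E\max F\le2w_0$. By (6) and the Sudakov–Fernique inequality, $\mathbb E\max Z\le2\sqrt5\,w_0$.

We next use Lévy's reflection argument. Add $Z^p,Z^{p-1},\dots$ in order, and stop when some coordinate of the partial sum first exceeds a level $h\ge0$. The remaining increments in that coordinate are symmetric and independent of the past. Thus

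$$\Pr(\max B>h)\le2\Pr(\max Z>h).$$

By (6), $\max Z\ge0$, so integrating over $h$ gives $\mathbb E\max B\le4\sqrt5\,w_0$.

Let $F^1,B^1,\dots,F^A,B^A$ be mutually independent copies of $F$ and $B$. By (7) and Sudakov–Fernique,

$$\mathbb E\max Y\le\sqrt2\,\mathbb E\max_s\sum_a(F^a_{sa}+B^a_{sa})\le\sqrt2(2+4\sqrt5)Aw_0\le15.5\,Aw_0 .$$

Now $v(s)-c(s,a_s)=x(s,a_s)+y_s$, and second moments dominate covariances in the semidefinite order. Hence $w(C^V)\le w_0+15.5Aw_0\le16Aw_0$. Finally, $X$ has covariance $C^Q+\delta\delta^\top$ with $\delta=\tilde{\mathbb E}q-c$, so $w_0\le w(C^Q)+\|\delta\|_2$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Proof of Lemma 4.3

By (R1), the point mass at $\theta^*$ is feasible for (2). The derivative of the objective at $\tilde{\mathbb E}_t$ in its direction is therefore nonnegative:

$$\ell_t(\theta^*)-e_t-\tilde{\mathbb E}_t\ell_t+\tilde{\mathbb E}_t\|q-c_t\|_2^2+2L\langle\delta_t,q^*-c_{t+1}\rangle\ge0 .$$

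Substitute $\tilde{\mathbb E}_t\|q-c_t\|_2^2=\sigma_t^2+\|\delta_t\|_2^2$ and $2\langle\delta_t,q^*-c_{t+1}\rangle=e_t-e_{t+1}-\|\delta_t\|_2^2$, and rearrange. ∎

### C.2 Proof of Lemma 4.4

All expectations here are conditional on the first $t-1$ iterations. Whatever next states are observed,

$$\langle\phi_t,g\rangle\ge\sum_i\big[(\max g_i^Q-\min g_i^Q)-\gamma(\max g_i^V-\min g_i^V)\big].$$

Take expectations and apply (R3) to each agent:

$$\mathbb E\langle\phi_t,g\rangle\ge2\lambda\sum_iw(C^Q_{t,i})-2\sqrt N\,\|\delta_t\|_2 .$$

Some coordinate of $g^Q$ has standard deviation at least $\sigma_t/\sqrt d$, and $g_i^Q(1,1)=0$ for every $i$. Hence $\sum_iw(C^Q_{t,i})\ge\sigma_t/\sqrt{2\pi d}$.

In the other direction, (R2) gives

$$\mathbb E\,g^\top\Lambda_tg=4N\operatorname{tr}C_t+\sum_{j<t}\phi_j^\top C_t\phi_j\le D+\tilde{\mathbb E}_t\ell_t .$$

By Cauchy–Schwarz, $\mathbb E\langle\phi_t,g\rangle\le\sqrt{\rho_t(D+\tilde{\mathbb E}_t\ell_t)}$. Combining the two directions and squaring,

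$$\sigma_t^2\le\kappa\rho_t\big(D+\tilde{\mathbb E}_t\ell_t\big)+4N\kappa\|\delta_t\|_2^2 .$$

If $\kappa\rho_t\le1$, this proves the lemma. Otherwise $\sigma_t^2\le dH^2\le\kappa D\rho_t$, and the lemma holds because $\tilde{\mathbb E}_t\ell_t\ge0$. ∎

### C.3 Completing the Proof

**Step 1 (Estimation error).** The two lemmas give

$$e_t\le\kappa D\rho_t+\ell_t(\theta^*)+L(e_t-e_{t+1}).\tag{8}$$

Condition on the queries of iteration $j$. By (1), the residual $\langle\phi_j,\theta^*\rangle-r_j$ is $\gamma$ times the difference of two independent centered averages of $n$ values of $V^*$. Its second moment is at most $H^2/n$. Thus $\sum_t\mathbb E\ell_t(\theta^*)\le H^2$.

Since $\|\phi_t\|_2^2\le4N$, the elliptical potential lemma gives $\sum_t\mathbb E\rho_t\le2d\log(1+T)$. This use of the lemma parallels the analysis of linear Thompson sampling (Abeille and Lazaric, 2017). Also $e_1\le dH^2$. Summing (8) and using convexity,

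$$\mathbb E\|\hat q-q^*\|_2^2\le\frac{2\kappa Dd\log(1+T)+H^2+LdH^2}T\le\frac{50Nd^3H^2\log(1+T)}{\lambda^2T}.$$

**Step 2 (The policy).** Up to an additive constant, $\sum_i\hat q_i$ is uniformly within $\eta=\sqrt N\|\hat q-q^*\|_2$ of $Q^*$. Therefore $V^*(\mathbf s)-Q^*(\mathbf s,\hat\pi(\mathbf s))\le2\eta$ at every state. Summing these discounted losses along a trajectory gives $\|V^*-V^{\hat\pi}\|_\infty\le H\eta$, which proves the error bound.

Both $1/\lambda$ and $1/(1-\gamma)$ are at most $1/(\gamma_0-\gamma)$. Markov's inequality then shows that a polynomial $T$ suffices.

**Step 3 (Finite precision).** Fix a tolerance $\xi>0$ and enlarge the feasible set of (2). Allow every scalar constraint to be violated by $\xi$, replace each constraint $\succeq0$ by $\succeq-\xi I$, and replace the hull of Lemma 4.1 by its $\xi$-neighborhood.

The enlarged set is convex and bounded. It contains the true point mass, and it contains a ball of radius $\xi/\operatorname{poly}(d,H)$ around the known point mass with $q=c_t$. It has a weak separation oracle. For Lemma 4.2 this oracle is explicit, and for Lemma 4.1 it follows from the equivalence of optimization and separation. The ellipsoid method therefore finds a point of the enlarged set whose objective is within $\xi$ of the minimum (Grötschel et al., 1988, Chapter 4). Its cost is polynomial in $d$, $T$ and the bit lengths, times $2^{O(SA)}$ in the case of Lemma 4.1.

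Add $\xi I$ to the covariance and to the auxiliary matrices, project the mean of $q$ onto $\Theta^N$, and round it. Read the rewards and sample the Gaussian to accuracy $\xi$. The proof changes only by additive errors:

- In Lemma 4.3, replace the derivative by a comparison with the mixture that gives weight $\sqrt\xi$ to the true point mass.
- Conditions (R2) and (R3), and hence Lemma 4.4, hold approximately by the additive form of Sudakov–Fernique in Appendix E.

The total error in (8) is at most $\operatorname{poly}(d,H,L,T)\,\xi^{1/4}$. An inverse-polynomial $\xi$ makes it negligible, which proves the running times. ∎

## Appendix D. Proofs of Lemmas and Theorems in Section 5

### D.1 Proof of Lemma 5.1

**Step 1 (One coordinate).** Let $m$ be a consistent array on $U\times[7]$ with total $t$. Let $e(u)$ be the second largest of the seven numbers $|m_u(b)|$. We claim that

$$|t|\le(8/\beta)\,\mathbb E_ue(u).\tag{9}$$

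By scaling, we may assume $t=1$. The two marginal sums of each variable add up to $1$, so we can give each variable a value whose marginal sum is at least $1/2$.

Suppose $e(u)<1/8$, and let $b$ maximize $|m_u(b)|$. For any variable of $u$, at most four labels disagree with $b$ on that variable. The opposite value therefore has marginal sum below $1/2$. So our assignment agrees with $b$ and satisfies $u$. Since the formula is far, $e(u)\ge1/8$ for at least a fraction $\beta$ of the clauses. This proves (9).

**Step 2 (One direction).** Now let $m\in W$. A *line in direction $j$* is a set of seven labels in $[7]^k$ that agree outside coordinate $j$. For each $u$, take the following maxima over these lines:

- $t_j(u)$ is the largest absolute value of the sum of $m_u$ on a line;
- $e_j(u)$ is the largest value of the second largest $|m_u(b)|$ on a line.

The line through the largest entry shows that $\|m_u\|_\infty\le t_j(u)+6e_j(u)$. By consistency, the line sums do not depend on $u_j$. Fix the other coordinates of $u$, and apply (9) to a slice attaining $t_j(u)$. This gives $t_j(u)\le(8/\beta)\mathbb E_{u_j}e_j(u)$. Hence

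$$\mathbb E_u\|m_u\|_\infty\le(14/\beta)\,\mathbb E_ue_j(u)\qquad\text{for every }j.\tag{10}$$

**Step 3 (All directions).** Fix $u$. For each $j$, join by an edge two labels that differ only in coordinate $j$ and both have $|m_u(b)|\ge e_j(u)$. These $k$ edges form a forest, since a cycle would change some coordinate exactly once. Root each tree and map each edge to its endpoint farther from the root. This map is injective, so $\sum_je_j(u)^2\le\|m_u\|_2^2$. Averaging (10) over $j$ and applying Cauchy–Schwarz finishes the proof. ∎

### D.2 Proof of Lemma 5.2

Let $X_1,X_2,\dots$ be independent copies of a bounded random vector $X$. We first show that for every $\eta>0$ there is a $K$ such that all finite sequences with $\sum_bm_b=0$ satisfy

$$\Big|\mathbb E\max\Big(\sum_bm_bX_b\Big)-w(X)\|m\|_2\Big|\le\eta\|m\|_2+K\|m\|_\infty.\tag{11}$$

Because the weights sum to zero, we may center $X$. We may also assume $\|m\|_2=1$. Along any sequence of weight vectors with $\|m\|_\infty\to0$, the Lindeberg–Feller theorem shows that the sum converges in law to $\mathcal N(0,\operatorname{Cov}X)$. Its second moment is constant, so the expected maximum converges too. Hence the left side is at most $\eta$ whenever $\|m\|_\infty$ is below some $\eta'>0$. In all cases it is at most $2\sqrt{\operatorname{tr}\operatorname{Cov}X}$, and dividing this bound by $\eta'$ gives a valid $K$.

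Now let $m\in W_0$. The maxima of $Q_m$ and $V_m$ can be taken agent by agent. For uniformly random $h$, the values $h(b)$ are independent and uniform on $\Omega$. Apply (11) to $q_\omega$ and $v_\omega$ with a common $K$, and then apply Lemma 5.1. With $\eta_k=\eta+14K/(\beta\sqrt k)$,

$$\max Q_m\le(w(q_\omega)+\eta_k)\,\mathbb E_u\|m_u\|_2,\qquad\max V_m\ge(w(v_\omega)-\eta_k)\,\mathbb E_u\|m_u\|_2 .$$

By (3), it suffices to choose $\eta$ small and then $k$ large. ∎

### D.3 Proof of Lemma 5.3

It is enough to impose (4) on a basis of $W_0$. This is a linear program of polynomial size in the marginals of $p$. When it is feasible, let $p_z$ be the solution returned by a fixed polynomial-time algorithm.

As $p$ varies, the functionals $m\mapsto\gamma\mathbb E_pV_m$ form a compact convex subset of the dual of $W_0$. Its support function is $m\mapsto\gamma\max V_m$. For a far formula, Lemma 5.2 and the separation theorem show that this set contains $m\mapsto Q_m(z)$ for every $z$. So every $z$ is answerable.

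For a satisfiable formula, compute some $m^0\in W_1$ by Gaussian elimination. Define a game as follows. At an answerable $z$, let $\mathbb P(\cdot\mid z)=p_z$. At any other $z$, leave the state unchanged. In both cases, set

$$R(z)=Q_{m^*}(z)-\gamma\,\mathbb E_{\mathbb P(\cdot|z)}V_{m^*}\in[-1,1].$$

The pair $(Q_{m^*},V_{m^*})$ solves (1), so $Q^*=Q_{m^*}$. Since $m^*-m^0\in W_0$, equation (4) shows that at every answerable $z$,

$$R(z)=Q_{m^0}(z)-\gamma\,\mathbb E_{p_z}V_{m^0}.\tag{12}$$

This expression does not involve the satisfying assignment. ∎

### D.4 Proof of Lemma 5.4

Let $\operatorname{gap}_\omega(a)=v_\omega(s^\circ)-q_\omega(s^\circ,a)$. For independent uniform $\omega$ and $\omega'$, put

$$\nu=\mathbb E\min_a\big[\operatorname{gap}_\omega(a)+\operatorname{gap}_{\omega'}(a)\big].$$

Two of the tables have different unique maximizers in row $s^\circ$, so $\nu>0$. Set $\varepsilon=\beta\nu/13$.

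Given $\mathbf a$, compute $J_u(b)=\mathbb E_h\operatorname{gap}_{h(b)}(a_{u,h})$, and let $\hat b(u)$ minimize it. The hypothesis says that $\mathbb E_uJ_u(b^*(u))\le\varepsilon$. Distinct labels satisfy $J_u(b)+J_u(b')\ge\nu$, so $\hat b(u)\ne b^*(u)$ implies $J_u(b^*(u))\ge\nu/2$. Hence at most a fraction $2\varepsilon/\nu$ of the tuples are labeled incorrectly.

Let each tuple vote on the three variables of its first clause according to $\hat b(u)$, and set each variable by majority. A variable is set incorrectly only if at least half of its votes are wrong. So at most a fraction $4\varepsilon/\nu$ of the variable occurrences belong to incorrectly set variables. At most a fraction $12\varepsilon/\nu<\beta$ of the clauses contain such a variable, and all other clauses are satisfied. ∎

### D.5 Proof of Theorem 5.1

An $\varepsilon$-optimal policy yields an action of the stated kind, because $V^\pi(\mathbf s)\le\mathbb E_{\mathbf a\sim\pi(\mathbf s)}Q^*(\mathbf s,\mathbf a)$. For a randomized policy, apply Markov's inequality and shrink $\varepsilon$ by a constant factor. It therefore suffices to rule out a polynomial-time learner that returns such an action with a positive constant probability.

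Given a formula, reject if $W_1$ is empty. Otherwise run the learner at $\mathbf s^\circ$ for at most its time bound, answering its queries with $p_z$ and (12). Sampling from $p_z$ can be done with exponentially small error. Accept if the learner asks an unanswerable query, or if the decoder turns its output into an assignment violating less than a fraction $\beta$ of the clauses. Reject in all other cases.

If the formula is far, neither accepting event can occur. If it is satisfiable, the simulation agrees with the game of Lemma 5.3 until the first unanswerable query, and that game satisfies Assumption 2.1. Every successful run of the learner then leads to acceptance, either through such a query or by Lemma 5.4. Repeating the procedure a constant number of times gives $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix E. Existing Results Used in the Proofs

**Gaussian widths** (see Ledoux and Talagrand, 1991, Chapter 3). Let $G$ and $G'$ be centered Gaussian vectors in $\mathbb R^n$.

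- The width $\mathbb E\max G$ is continuous in the covariance and monotone in the semidefinite order. It equals half the expected range, and it is unchanged when a common centered variable is added to all coordinates.
- It satisfies
$$\frac{\max_{j,l}\operatorname{sd}(G_j-G_l)}{\sqrt{2\pi}}\le\mathbb E\max G\le\sqrt{2\log n}\,\max_j\operatorname{sd}(G_j-G_1).$$
- *Sudakov–Fernique.* If $\mathbb E(G_j-G_l)^2\le\mathbb E(G'_j-G'_l)^2$ for all $j,l$, then $\mathbb E\max G\le\mathbb E\max G'$. If the hypothesis holds up to an additive $\xi$, the conclusion holds up to $\sqrt{\xi\log n}$. This follows by adding independent noise of variance $\xi/2$ to each coordinate of $G'$.
- *Sudakov's minoration.* If $r$ coordinates are pairwise at $L^2$-distance at least $\eta$, then $\mathbb E\max G\ge c_0\,\eta\sqrt{\log r}$ for an absolute constant $c_0>0$.
- For $n$ independent standard coordinates, the width is $(1+o(1))\sqrt{2\log n}$.

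**Elliptical potential lemma** (Abbasi-Yadkori et al., 2011). Let $\phi_1,\dots,\phi_T\in\mathbb R^d$ satisfy $\|\phi_t\|_2^2\le b$, and let $\Lambda_t=bI+\sum_{j<t}\phi_j\phi_j^\top$. Then $\sum_t\phi_t^\top\Lambda_t^{-1}\phi_t\le2d\log(1+T)$.

**PCP theorem** (in the form of Håstad, 2001). Fix $\beta\in(0,1/8)$, and consider CNF formulas with exactly three distinct variables in each clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.
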